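# Lost Along the Path: Label Transport on Fused Gromov–Wasserstein Geodesics

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual domain adaptation on graphs self-trains along the Fused Gromov–Wasserstein (FGW) geodesic from a source graph to a target graph. This path is the shortest one, but it is built without labels, and nothing guarantees that it joins nodes of the same class. We study when it does, for independent block models with $n$ nodes and degrees of order $d=n^{\theta+o(1)}$.

First (*optimal path*), we evaluate the FGW problem to second order for $\theta=0$ and for every irrational $\theta<1/2$. Edge noise turns out to act as an entropic penalty on the matching of classes.

Second (*error bound*), from polylogarithmic degree up to $n^{o(1)}$, every optimal structural coupling matches the classes independently. This holds for all block models with positive connection rates, even when node degrees reveal every label. For irrational $\theta<1/2$, a constant fraction of labels is lost under every weighting of features and structure, unless the features determine the labels. For two weakly separated classes, we locate the transition at which correlation appears.

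Finally (*remedy*), couplings of rank $o(d)$ recover the population alignment, and couplings of any rank do so when $\theta>1/2$.

## 1 Introduction

Gradual domain adaptation (GDA) crosses a large distribution shift in many small steps. When intermediate domains are not observed, they must be generated. For graphs, Zeng et al. (2026) generate them by interpolating along an optimal FGW coupling. They bound the target error in terms of the length of the path and conclude that the geodesic is the best path. They treat the low-rank solver used in practice as an approximation whose error vanishes at full rank.

That analysis does not track labels, because its continuity assumption compares the losses at two nodes through their predictions alone. Yet each node of a generated graph starts as a source node and ends as a target node. If the two belong to different classes, a classifier that follows the node faithfully arrives with the wrong label. This leads to the following question:

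*When does the FGW geodesic carry source nodes to target nodes of the same class?*

**Contributions.** We study independent block models, the family of synthetic benchmarks used for graph GDA. Below degree $\sqrt n$, the optimal coupling matches order $n$ edges by fitting noise. The leading constant does not depend on the classes, which enter only at order $n/\log n$.

We first (*optimal path*) determine this second-order term for every way of matching the classes, over all couplings, including fractional ones (Theorem 1). We then (*error bound*) derive label blindness (Theorem 2) and an error floor (Theorem 3). Next (*remedy*), we show that a rank constraint removes the failure (Theorem 4). Finally (*examples*), we identify a Curie–Weiss transition (Theorem 5).

Table 1 shows the outcome when there is no shift at all.

| Coupling | Degree | Mass sent to a wrong class |
|---|---|---|
| exact | $(\log n)^{C_0}\le d\le n^{o(1)}$ | tends to that of a random matching |
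| exact | $n^\theta$, irrational $\theta<1/2$ | bounded away from $0$ |
| exact | $n^\theta$, $\theta>1/2$ | tends to $0$ |
| rank $r$, with $\#\text{classes}\le r=o(d)$ | all of the above | tends to $0$ |

*Table 1: Two samples of one featureless block model whose classes have distinct expected degrees.*

## 2 Related Works

**Gradual Domain Adaptation.** Kumar et al. (2020) and Wang et al. (2022) analyze self-training when consecutive labeled distributions are close. He et al. (2023) generate intermediate domains on Wasserstein geodesics, and Zeng et al. (2026) do so on FGW geodesics. We ask whether the generated path is also gradual in its labels.

**Optimal Transport on Graphs.** FGW geodesics are described by Vayer et al. (2020), and low-rank solvers by Scetbon et al. (2022). The use of low rank as a statistical regularizer for Wasserstein transport is due to Forrow et al. (2019). Dufour et al. (2026) and Queric et al. (2026) fit a small block model to a single graph by semi-relaxed transport. Lyzinski et al. (2016) prove exactness of the doubly stochastic problem for *correlated* graphs, where a planted matching exists.

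**Overlap of Independent Random Graphs.** For Erdős–Rényi graphs with $0<\theta<1/2$, Ding et al. (2022) show that the best permutation matches $(1+o(1))n/(1-2\theta)$ edges. Du et al. (2023) extend the first-order theory to other densities, and Zhu (2026) treats constant expected degree. For regular graphs of fixed degree, D'Ascenzo and Michielan (2026) obtain $n+\Theta(n/\log n)$ with unequal constants. None of these results determines how classes are matched. To our knowledge, Theorem 1 is new even for a single class.

**Techniques.** Our proofs borrow the following ideas:

- boosting a second-moment bound by concentration (Frieze, 1990; Du et al., 2023);
- edge orbits (Wu et al., 2022);
- spread measures (Alweiss et al., 2021; Frankston et al., 2021);
- balanced graphs and edge allocations (Ruciński and Vince, 1986; Anantharam and Salez, 2016);
- assignment rounding (Arora et al., 2002).

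The role of irrational exponents recalls Shelah and Spencer (1988).

## 3 Preliminaries

We fix notation in Section 3.1, recall the FGW problem in Section 3.2, and relate it to adaptation in Section 3.3.

### 3.1 Notations

Logarithms are natural, and "whp" means with probability tending to one. We write $\operatorname{Ent}$ for entropy, $I(\cdot)$ for the mutual information of a law on pairs, and $\Pi(\cdot,\cdot)$ for a set of couplings.

A graph $h$ is identified with its edge set. For a node set $S$, let $e_h(S)$ count the edges inside $S$, and let $i_h(S)$ count the edges meeting $S$. Maps between node sets are identified with their $0/1$ matrices.

### 3.2 Fused Gromov–Wasserstein (FGW) Space

For $j=0,1$, let $\mathcal G_j$ have node set $V_j$ of size $n$, edge set $E_j$, adjacency matrix $A_j$, features $x(\cdot)$ and labels $y(\cdot)$. A coupling of the uniform measures is $P/n$ with $P$ doubly stochastic, and we also call $P$ a coupling. Its *overlap* is
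$$\operatorname{Ov}(P)=\sum_{uu'\in E_0}\sum_{v,v'}A_1(v,v')P(u,v)P(u',v')=\tfrac12\operatorname{tr}(A_0PA_1P^{\mathsf T}).$$
Following Zeng et al. (2026), we use order two and adjacency matrices. With weight $\alpha\in(0,1]$, the FGW objective is then
$$\frac{1-\alpha}{n}\sum_{u,v}P(u,v)\|x(u)-x(v)\|^2+\frac{2\alpha}{n^2}\big(|E_0|+|E_1|-2\operatorname{Ov}(P)\big).\tag{1}$$
An *optimal coupling* is a global minimizer of (1).

### 3.3 Graph Gradual Domain Adaptation

A coupling generates a path $\mathcal H_0,\dots,\mathcal H_T$. Its nodes are the pairs $(u,v)$, with mass $P(u,v)/n$, and its edges and features are interpolated linearly. An optimal coupling generates a geodesic.

**Definition 1 (Label loss).** $\operatorname{err}(P)=\frac1n\sum_{u,v}P(u,v)\mathbf 1\{y(u)\ne y(v)\}$.

Consider any sequence of predictions on the path. Let $\Delta_t$ be the mass of nodes whose prediction changes from $\mathcal H_{t-1}$ to $\mathcal H_t$. The triangle inequality gives
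$$\text{target error}\ \ge\ \operatorname{err}(P)-\text{source error}-\sum_{t=1}^T\Delta_t.\tag{2}$$
Adding stages therefore cannot remove the label loss. The learner must pay for it in errors or in relabeling.

## 4 Theoretical Foundation

Sections 4.1 and 4.2 give the model. Section 4.3 characterizes the optimal path, and Section 4.4 bounds its label loss.

### 4.1 Problem Setup

**Definition 2 (Block models).** The nodes of $\mathcal G_j$ have types in a finite set $\mathcal T_j$, with $n\mu_j(a)$ nodes of type $a$. A type determines a feature and a label. Nodes of types $a,a'$ are adjacent with probability $pW_j(a,a')$, where $p=d/n$. All edges of both graphs are independent.

Noisy discrete features are covered by taking a type to be a (feature, label) pair.

**Definition 3 (Profile).** The profile $\gamma(P)$ is the law on $\mathcal T=\mathcal T_0\times\mathcal T_1$ of the types of $(u,v)\sim P/n$.

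Let $\Pi=\Pi(\mu_0,\mu_1)$, and let $\Pi_n$ consist of the $\gamma\in\Pi$ with $n\gamma$ integral. Define
$$\operatorname{cost}(\gamma)=\sum_{a,b}\gamma(a,b)\|x(a)-x(b)\|^2,\qquad \kappa\big((a,b),(a',b')\big)=W_0(a,a')W_1(b,b').$$
The *population overlap* is $Q(\gamma)=\sum_{t,t'\in\mathcal T}\kappa(t,t')\gamma(t)\gamma(t')$.

### 4.2 Assumptions

**Assumption 1.**

- **A** (*Fixed model*). The vectors $\mu_j$ and the symmetric matrices $W_j$ are fixed and strictly positive. The size $n$ ranges over values with $n\mu_j$ integral.
- **B** (*Degree*). We have $\log d/\log n\to\theta\in[0,1)$ and $d\ge(\log n)^{C_0}$, where $C_0\ge10$ is a sufficiently large absolute constant.

The weight $\alpha$ may depend on $n$. For $\theta<1/2$, put
$$\ell=\log n,\qquad \Lambda=\frac n{d^2},\qquad L=\log\Lambda,\qquad c_n=\frac\ell L\to c=\frac1{1-2\theta},\qquad \beta_n=\frac{(1-\alpha)nL}{4\alpha}.$$
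Minimizing (1) is equivalent to maximizing $\frac Ln\operatorname{Ov}(P)-\beta_n\operatorname{cost}(\gamma(P))$.

### 4.3 Optimal Path

The edges matched by a nearly optimal permutation form a graph in which no large part is denser than the whole. The answer is a weighted count of such graphs.

**Definition 4 (Free energy).** Let $\delta_n=(\log\ell)^{-1/2}$. Let $\mathcal B_n$ be the set of graphs $h$ on $[n]$ such that

- $|h|\ge(c_n-\delta_n)n$;
- $e_h(S)\le c_n|S|+\delta_nn$ for every $S$;
- at most $\delta_nn$ nodes have degree at most one.

For a law $\gamma$ on $\mathcal T$, give the nodes types $t_u$ in proportions $\gamma$, rounding if necessary. Set
$$w(h)=\prod_{uv\in h}\frac{\kappa(t_u,t_v)}n,\qquad \Phi_n(\gamma)=\frac1n\log\sum_{h\in\mathcal B_n}w(h),\qquad F_n=\Phi_n-I-1.$$

These functions are deterministic, uniformly bounded and asymptotically equicontinuous (Lemma 4).

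**Theorem 1 (Optimal path).** *Let $\theta=0$, or let $\theta\in(0,1/2)$ be irrational. For every $\varepsilon>0$, the following hold whp.*

*(a) Every coupling $P$ satisfies $\frac Ln\operatorname{Ov}(P)\le\ell+F_n(\gamma(P))+\varepsilon$.*

*(b) Every $\gamma\in\Pi_n$ is the profile of a permutation $\pi$ with $\frac Ln\operatorname{Ov}(\pi)\ge\ell+F_n(\gamma)-\varepsilon$.*

All proofs are in Appendix A. For bounded $\beta_n$, it follows that the profile of every optimal coupling maximizes
$$\Phi_n(\gamma)-I(\gamma)-\beta_n\operatorname{cost}(\gamma)$$
up to $o(1)$. Although (1) has no regularizer, its solution pays an entropic penalty $I(\gamma)$. Permutations that respect the classes are exponentially rarer than those that mix them, so they have fewer opportunities to fit noise.

The free energy is explicit at both ends of the range of $\theta$. Define
$$\Psi(\gamma)=\max_{\xi\in\Pi(\gamma,\gamma)}\ \langle\xi,\log\kappa\rangle-I(\xi).$$

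**Lemma 1 (Explicit formulas).** *Statements (a) and (b) hold, for rational and irrational $\theta$, after either of the following replacements.*

*(i) If $\theta\le1/10$, replace $\Phi_n$ by $\Psi-1$ and $\varepsilon$ by $\varepsilon+\omega(\theta)$. Here $\omega(0)=0$ and $\omega(\theta)\to0$ as $\theta\to0$.*

*(ii) If $\max\kappa\le\frac32\min\kappa$ and $c$ exceeds an absolute constant $c_0$, replace $\Phi_n$ by $c\log\frac{eQ}{2c}$ and $\varepsilon$ by $Ce^{-c/400}$. Here $C$ depends only on upper and lower bounds for $\kappa$.*

For example, two Erdős–Rényi graphs with $\theta=0$ have maximal overlap $n+(2\log d-2+o(1))n/L$.

### 4.4 Error Bound

We first isolate what graph structure contributes to the geodesic.

**Theorem 2 (Label blindness).** *Suppose that $\beta_n\to0$ (for instance, $\alpha=1$) or that the features are constant. For every $\varepsilon>0$ there is $\theta_0>0$ such that, if $\theta\le\theta_0$, then whp every optimal coupling satisfies*
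$$\|\gamma(P)-\mu_0\otimes\mu_1\|_1\le\varepsilon.$$
*In particular, for $\theta=0$ the profile converges to $\mu_0\otimes\mu_1$.*

No amount of fixed homophily or degree imbalance prevents this. Intuitively, almost every node has exactly two matched edges. The matched graph is therefore essentially one-dimensional and cannot sustain long-range order.

Tuning $\alpha$ does not eliminate the loss either.

**Theorem 3 (Error floor).** *Let $\theta=0$, or let $\theta\in(0,1/2)$ be irrational. Suppose two source types have the same feature and different labels. There is $\varepsilon_0>0$ such that, for every sequence of weights $\alpha\in(0,1]$, whp every optimal coupling has $\operatorname{err}(P)\ge\varepsilon_0$.*

## 5 Methodology

The failure comes from the freedom to choose among $n!$ permutations. We now restrict (1) to couplings of nonnegative rank at most $r$. This is the feasible set of the low-rank problem of Scetbon et al. (2022) and Zeng et al. (2026).

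**Theorem 4 (Low-rank path).** *Let $\min_j|\mathcal T_j|\le r\le n$. Suppose that $r=o(d)$ or that $d^2/(n\log n)\to\infty$. Then whp the profile of every minimizer of (1) among couplings of nonnegative rank at most $r$ maximizes*
$$Q(\gamma)-\frac{(1-\alpha)n^2}{2\alpha d^2}\operatorname{cost}(\gamma)$$
*over $\Pi$, up to $o(1)$.*

This is the FGW problem between the two underlying models. Taking $r=n$ shows that exact couplings solve it when $\theta>1/2$.

**Remark.** On sparse graphs the rank constraint does more than save computation. By Theorems 2 and 4, raising the rank from a constant to $n$ can turn asymptotically perfect label transport into random matching.

## 6 Examples

### 6.1 No Domain Shift

Let both graphs come from one featureless model $(\mu,W)$ with at least two types, and let labels equal types. Suppose the numbers $\sum_{a'}W(a,a')\mu(a')$ are distinct. Sorting nodes by degree then transfers every label correctly whp.

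By Cauchy–Schwarz, $\gamma$ maximizes $Q$ exactly when $W(a,a')=W(b,b')$ holds $\gamma\otimes\gamma$-almost surely. Averaging over $(a',b')$ forces $a=b$. Theorems 2–4 now give Table 1. In its first row, $\operatorname{err}(P)\to1-\sum_a\mu(a)^2$.

### 6.2 Homophily Shift

Take two equal classes $\pm1$, with $\alpha=1$ and $W_j(a,a')=1+\lambda_jaa'$, where $0<\lambda_j\le1/10$. Put $\lambda=\lambda_0\lambda_1$ and $\varrho(P)=1-2\operatorname{err}(P)$. By symmetry, the sign of $\varrho$ is not identifiable.

**Theorem 5 (Phase transition).** *Let $\theta<1/2$ with $c>c_0$. Whp every optimal coupling satisfies*
$$\varrho(P)^2=\varrho_*^2+O(e^{-c/800}),$$
*with an absolute implied constant. Here $\varrho_*=0$ if $\theta\le\frac12-\lambda$. Otherwise $\varrho_*$ is the positive solution of $(1+\lambda\varrho^2)\operatorname{artanh}\varrho=2c\lambda\varrho$.*

Set $\theta=\frac12-\lambda/B$, and let $n\to\infty$ and then $\lambda\to0$. Then $|\varrho(P)|$ tends to the largest solution of $\varrho=\tanh(B\varrho)$. For weak homophily, the geodesic thus begins to align the classes at degree $n^{1/2-\lambda_0\lambda_1}$.

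## 7 Conclusions

We evaluated the FGW problem between independent sparse block models at the order where classes first matter. Below degree $\sqrt n$, the classes compete with an entropic penalty created by edge noise. At subpolynomial degree the penalty wins completely. A shortest path can therefore lose the labels even without any domain shift, while a low-rank path keeps them.

# Appendix

## A Proof

Section A.1 introduces random templates for the matched edges. Section A.2 proves Theorem 1(a), in fact for every $\theta<1/2$. Section A.3 shows that suitable templates can be matched, and Sections A.4 and A.5 construct them. Sections A.6 and A.7 prove the remaining theorems.

Until Section A.7 we assume $\theta<1/2$. Constants may depend on the model but not on $n$ or $\gamma$. We often use
$$\Lambda p^2=1/n,\qquad \Lambda^{c_n}=n,\qquad (c_n-1)L=2\log d.$$

### A.1 Templates

Fix types in $\mathcal T$ on $[n]$.

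- A random graph $H$ is *$R$-spread* if $\mathbb P(F\subseteq H)\le(R/n)^{|F|}$ for every edge set $F$.
- It is *$\varphi$-flat* if $\mathbb P(H=h)\le e^{-\varphi n}w(h)$ for every $h$.
- A graph with $N$ nodes and $\bar cN$ edges is *$\zeta$-strict* if $e(S)\le\bar c|S|-\zeta\min(|S|,N-|S|)$ for every $S$. Equivalently, every set of at most $N/2$ nodes has $e(S)\le(\bar c-\zeta)|S|$ and $i(S)\ge(\bar c+\zeta)|S|$.

We use three elementary rules.

1. Spreadness passes to subgraphs. Adding a conditionally $R'$-spread graph to an $R$-spread graph gives an $(R+R')$-spread graph. Conditioning on an event of probability bounded below changes $R$ by a bounded factor and $\varphi$ by $O(1/n)$.
2. A uniform pairing of $k$ half-edges, with at most $\Delta$ at each node, is $O(\Delta^2n/k)$-spread. Indeed, $j$ prescribed pairs occur with probability at most $(C/k)^j$. The same holds for a uniform injection of half-edges into $k$ others.
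3. Suppose that in a random cycle on $N$ nodes, any $j$ nodes occupy $j$ prescribed positions with probability at most $(C/N)^j$. Then the cycle is $O(n/N)$-spread. Indeed, $k$ disjoint paths with $j\ge k$ edges have $j+k$ nodes and at most $(2N)^k$ placements, while a full cycle has $2N$ placements.

**Lemma 2 (Editing).** *Let $H$ be $\varphi$-flat with at most $2cn$ edges, and let $\delta\le1/2$ and $R\ge1$. Delete at most $\delta n$ edges, and add at most $\delta n$ edges that are $R$-spread given $H$. The result is $(\varphi-C\delta\log(cR/\delta))$-flat, where $C$ depends only on bounds for $\kappa$.*

*Proof.* Sum over the added set $J\subseteq h$ and the deleted set $D$, both of size at most $\delta n$. The probability of obtaining $h$ is at most
$$\sum_{J,D}e^{-\varphi n}w\big((h\setminus J)\cup D\big)(R/n)^{|J|}\le e^{-\varphi n}w(h)\sum_J(CR)^{|J|}\sum_D(C/n)^{|D|}.$$
The last two sums are at most $(CcR/\delta)^{\delta n}$ and $(C/\delta)^{\delta n}$. ∎

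A *ring* with $m$ chords is built from a cycle on $N$ nodes. Give its $k$-th node $\lfloor2mk/N\rfloor-\lfloor2m(k-1)/N\rfloor$ half-edges, and pair these uniformly.

**Lemma 3 (Rings).** *There is an absolute constant $\eta_0>0$ such that, if $m\to\infty$ and $m=O(N)$, the ring is simple and $(\eta_0m/N)$-strict with probability bounded below.*

*Proof.* Arrange the half-edges cyclically, and fix a small absolute constant $\eta$. We claim that whp every set $U$ of $j\le m$ half-edges satisfies
$$\operatorname{arcs}(U)+\operatorname{cut}(U)\ge\eta j,$$
where $\operatorname{cut}(U)$ counts the chords leaving $U$. This is trivial for $j\le1/\eta$. For larger $j$, choose the arcs and the cut half-edges, and require the remaining half-edges of $U$ to pair among themselves. The failure probability is at most
$$2\Big(\frac{em}{\eta j}\Big)^{2\eta j}\Big(\frac e\eta\Big)^{\eta j}\Big(\frac j{2m}\Big)^{(1-\eta)j/2}\le2\Big(\frac j{2m}\Big)^{j/4}.$$
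These bounds sum to $o(1)$.

Let a proper nonempty node set $S$ have $r$ arcs and half-edge set $U$. Then $U$ has at most $r$ arcs, and $\big||U|-2m|S|/N\big|\le r$. Applying the claim to $U$ or its complement gives
$$r+\operatorname{cut}(U)\ge(\eta m/N)\min(|S|,N-|S|).$$
Strictness follows from
$$e(S)=|S|-r+\tfrac12\big(|U|-\operatorname{cut}(U)\big)\le(1+m/N)|S|-\tfrac12\big(r+\operatorname{cut}(U)\big).$$

If $m\le N/4$, the ring is always simple. Otherwise the number of loops and repeated edges is asymptotically Poisson with bounded mean along subsequences, by the usual factorial-moment calculation (Bollobás, 1980). ∎

**Lemma 4 (Regularity).** *For large $n$ we have $|\Phi_n|\le C$. For each $\varepsilon>0$ there is $\tau>0$ such that, for large $n$, $\|\gamma-\gamma'\|_1\le\tau$ implies $|\Phi_n(\gamma)-\Phi_n(\gamma')|\le\varepsilon$.*

*Proof.* The total weight of all graphs is $\prod(1+\kappa/n)\le e^{Cn}$.

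For the lower bound, take a ring on a uniform cycle, with $M=\lfloor c_nn\rfloor$ edges and $m=M-n$ chords. Condition it as in Lemma 3, so that it lies in $\mathcal B_n$. Each outcome $h$ has probability at most $C2^M(C/n)^n(C/m)^m\le e^{Cn}w(h)$. Summing over $h$ gives $\Phi_n\ge-C$.

To pass from $\gamma$ to $\gamma'$, retype a set $U$ of at most $\tau n$ nodes. Graphs with $i_h(U)\ge\varepsilon n$ have total weight at most $e^{Cn}(C\tau/\varepsilon)^{\varepsilon n}$, which is negligible for small $\tau$. Every other weight changes by a factor of at most $e^{C\varepsilon n}$. Rescale $\varepsilon$. ∎

### A.2 Proof for the Upper Bound

We first treat maps that need not be injective. Call $f:S\to V_1$, with $S\subseteq V_0$, *thin* if all its fibers have size at most $\ell$. Let $H_f$ consist of the edges of $\mathcal G_0$ inside $S$ that $f$ maps to edges, so that $\operatorname{Ov}(f)=|H_f|$. Keep one edge for each image edge, by a fixed rule, to obtain $H_f^-$. Put $r(f)=|H_f|-|H_f^-|$.

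**Lemma 5 (Maps).** *Whp, for every $S\subseteq V_0$,*
$$\sum_{f:S\to V_1\text{ thin}}\Lambda^{\operatorname{Ov}(f)}\ell^{r(f)}\le n^{|S|}e^{Cn}.\tag{3}$$
*Moreover, for each $\varepsilon>0$ there is $\tau>0$ such that whp every thin $f:V_0\to V_1$ with $|f(V_0)|\ge(1-\tau)n$ satisfies*
$$\tfrac Ln\operatorname{Ov}(f)\le\ell+F_n(\gamma(f))+\varepsilon.\tag{4}$$

*Proof.* Fix $f$. The summand in (3) is a product of independent factors indexed by the pairs $vv'$ in $V_1$. If $vv'$ has $k\le\ell^2$ preimage pairs, its factor has mean at most
$$1+Cp\sum_{j\ge1}(Ckp\Lambda)^j\ell^{j-1}\le1+C'k/n,$$
because $p\Lambda=1/d$. The values of $k$ sum to at most $n^2$, so the summand has mean at most $e^{Cn}$. Markov's inequality and a union bound over $S$ give (3).

Since $F_n$ is bounded, (4) needs checking only when $L\operatorname{Ov}(f)\ge n\ell-O(n)$. For such $f$, apply (3) to $f$ and to its restrictions. This gives
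$$r(f)=O(n/\log\ell),\qquad e_{H_f}(S)\le c_n|S|+O(n/L)\quad\text{for all }S.$$
Let $T$ be the set of nodes of degree at most one in $H_f$. Then
$$|T|\ge i_{H_f}(T)=|H_f|-e_{H_f}(V_0\setminus T)\ge c_n|T|-O(n/L),$$
so $|T|=O(n/\log d)$. Hence $H_f^-\in\mathcal B_n$.

Now fix any thin $f$. Give each $u$ the pair formed by the types of $u$ and $f(u)$. If the edges of $h$ have distinct images, none of them a loop, then $\Lambda^{|h|}\mathbb P(h\subseteq H_f)=w(h)$. When $H_f^-=h$, the other edges of $H_f$ lie among at most $\ell^2|h|$ further pairs of $V_0$. Therefore
$$\mathbb E\big[\Lambda^{\operatorname{Ov}(f)}\mathbf 1\{H_f^-\in\mathcal B_n\}\big]\le\sum_{h\in\mathcal B_n}w(h)(1+C/d)^{\ell^2|h|}\le e^{n\Phi_n(\gamma(f))+o(n)}.$$

For a profile $\gamma$, write $n_{ab}=n\gamma(a,b)$, with margins $n_{a\cdot}$ and $n_{\cdot b}$. The number of maps with this profile and prescribed fiber sizes is at most
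$$N_\gamma=\frac{\prod_an_{a\cdot}!\prod_bn_{\cdot b}!}{\prod_{a,b}n_{ab}!}=\exp\big(n(\ell-1-I(\gamma))+O(\ell)\big).\tag{5}$$
There are $e^{O(\tau\log(1/\tau))n}$ possible vectors of fiber sizes, and polynomially many profiles. Markov's inequality gives (4). ∎

The next lemma is a version of the rounding of Arora et al. (2002).

**Lemma 6 (Linear rounding).** *Given a coupling $P$ and $k=O(1)$ linear forms with coefficients in $[-1,1]$, some permutation agrees with $P$ on every form up to $O(\ell\sqrt n)$.*

*Proof.* Sample $2^j\in[n,2n)$ permutations from a Birkhoff decomposition of $P$. By Chebyshev's inequality, some sample has an average that agrees with $P$ up to $O(\sqrt n)$. It suffices to merge any two permutations $\pi,\pi'$ into one that agrees with their average up to $O(\sqrt n)$, and to repeat this for $j$ rounds.

Cut the cycles of $\pi^{-1}\pi'$ into runs of at most $\sqrt n$ rows, using $O(\sqrt n)$ cuts. Give each run the mixing weight $1/2$ between $\pi$ and $\pi'$. Move these weights within $[0,1]$, preserving the forms, until at most $k$ are fractional. Round the remaining ones arbitrarily. The resulting map has collisions only at the cuts, so changing $O(\sqrt n)$ rows makes it a permutation. ∎

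*Proof of Theorem 1(a).* Work on the event of Lemma 5, and assume that all degrees are $O(d)$. We may suppose that $L\operatorname{Ov}(P)\ge n\ell-O(n)$. Fix $\tau>0$. By Lemmas 4 and 5, it suffices to find a thin $f$ with
$$|f(V_0)|\ge(1-\tau)n,\qquad\|\gamma(f)-\gamma(P)\|_1\le\tau,\qquad\operatorname{Ov}(f)\ge\operatorname{Ov}(P)-o(n/L).\tag{6}$$

*Step 1: small entries carry little mass.* Draw each $f(u)$ independently from row $u$ of $P$. Then $\mathbb E\operatorname{Ov}(f)=\operatorname{Ov}(P)$, and $f$ is thin except with superpolynomially small probability. Apply the Gibbs variational inequality to $f$ conditioned on being thin. By (3),
$$L\operatorname{Ov}(P)+\sum_{u,v}P(u,v)\log\frac1{P(u,v)}\le n\ell+Cn.$$
So the entries smaller than $\eta$ have total mass $O(n/\log(1/\eta))$. Fix $\eta$ so that this mass is at most $\tau n/4$, and put $B_u=\{v:P(u,v)\ge\eta\}$.

*Step 2: large entries rarely interact.* Call $uu'\in E_0$ *interacting* if some $2\times2$ submatrix of $A_1$ on $B_u\times B_{u'}$ has nonzero alternating sum. Take a maximal matching of interacting edges, of size $k$.

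On each of its edges, perturb the joint law of $(f(u),f(u'))$ by $\pm\eta^2$ on such a submatrix, in the direction that increases the overlap. The marginals and all other pairwise laws are unchanged. Hence $\mathbb E\operatorname{Ov}(f)\ge\operatorname{Ov}(P)+\eta^2k$. The map is still thin except with superpolynomially small probability, so (3) gives $k=o(n)$. The set $K$ of endpoints of the matching meets every interacting edge.

*Step 3: linearize and round.* For a row-stochastic matrix $X$, define $\widetilde X$ as follows. If $u\notin K$ and $v\in B_u$, put
$$\widetilde X(u,v)=P(u,B_u)\,X(u,v)+X(u,B_u^c)\,P(u,v),$$
where a set argument denotes a sum of entries. Otherwise put $\widetilde X(u,v)=P(u,v)$. Then $\widetilde X$ is row-stochastic and affine in $X$, and $\widetilde P=P$.

Row $u$ of $\widetilde X-P$ sums to zero, is supported on $B_u$, and vanishes if $u\in K$. On a noninteracting edge $uu'$, the restriction of $A_1$ to $B_u\times B_{u'}$ is a function of the row plus a function of the column. The quadratic term therefore vanishes:
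$$\operatorname{Ov}(\widetilde X)=\operatorname{Ov}(P)+\langle A_0PA_1,\widetilde X-P\rangle.$$
This is affine in $X$, with coefficients $O(d)$.

Apply Lemma 6 to this form, to the entries of $n\gamma(\widetilde X)$, and to $\sum_uX(u,B_u^c)$. We obtain a permutation $\pi$ such that
$$\operatorname{Ov}(\widetilde\pi)=\operatorname{Ov}(P)+O(d\ell\sqrt n),\qquad \gamma(\widetilde\pi)=\gamma(P)+o(1),$$
and $\pi(u)\notin B_u$ for at most $\tau n/4+o(n)$ rows. Since $\theta<1/2$, we have $d\ell\sqrt n=o(n/L)$.

Draw $f$ with independent rows from $\widetilde\pi$. In expectation it differs from $\pi$ in at most $\tau n/2+o(n)$ rows. The column sums of $\widetilde\pi\le\pi+P$ are at most two. So, except with superpolynomially small probability, $f$ is thin and satisfies the first two conditions of (6). Since $\mathbb E\operatorname{Ov}(f)=\operatorname{Ov}(\widetilde\pi)$ and $\operatorname{Ov}(f)\le n^2$, some such $f$ also satisfies the third. ∎

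### A.3 Proof for Matching a Template

**Lemma 7 (Embedding).** *Give $[n]$ types with profile $\gamma\in\Pi_n$. Let $M=\bar cn$ with $\bar c=c_n+O(1/L)$. Let $H$ be an $\ell$-spread, $\varphi$-flat random graph that always has $M$ edges and is $\zeta$-strict, where $30c\log\ell/L\le\zeta\le1$. Suppose that for a fixed $\varepsilon>0$,*
$$ML\le n\big(\ell+\varphi-I(\gamma)-1-\varepsilon\big).\tag{7}$$
*Then with probability at least $1-e^{-n/\ell^3}$, some permutation with profile $\gamma$ has overlap at least $M-O(n/\ell^{3/2})$.*

*Proof.* Note that $\bar c\ge1$ and $\Lambda^{\bar c}=\Theta(n)$.

*Step 1: self-overlap.* Let $Z\in\{\ell^2\Lambda,\Lambda/\ell\}$ and $z=n/\ell^5$. Let $\rho$ be a permutation of $[n]$ with $s$ fixed points and $k$ other cycles. We claim that
$$\mathbb E\,Z^{|H\cap\rho H|}\le e^{n/\ell^4}\,Z^{\bar cs-\frac\zeta2\min(s,n-s)}\,z^k.\tag{8}$$

Define $\sigma\in(0,1)$ by $Z^\sigma=Z/\ell^{10}$, so that $Z^{\sigma\bar c}\le z$. Put $g(v)=1$ at fixed points and $g(v)=\sigma/j$ on cycles of length $j\ge2$. For $t\in[1/2,1)$, the set $\{g>t\}$ is the set of fixed points. Strictness gives
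$$G:=\sum_{uv\in H}\min(g(u),g(v))=\int_0^1e_H(\{g>t\})\,dt\le\bar c(s+\sigma k)-\tfrac\zeta2\min(s,n-s).$$

Consider the action of $\rho$ on pairs. A pair of fixed points that lies in $H$ contributes one to both $|H\cap\rho H|$ and $G$. Call a pair *antipodal* if some power of $\rho$ swaps its ends. There are at most $n$ antipodal pairs. Every remaining pair has an orbit of length at least two, and at least as long as the cycle of either end. Such an orbit, if wholly contained in $H$, contributes at least $\sigma$ to $G$.

A *block* is either an antipodal pair, with weight $Z$, or $j\ge2$ consecutive pairs in a remaining orbit, with weight $Z^{j-\sigma}$. In an orbit not contained in $H$, a maximal run of $j$ edges contributes $j-1$ to $|H\cap\rho H|$. Hence $Z^{|H\cap\rho H|-G}$ is at most the product of the weights of some family of disjoint blocks in $H$.

There are at most $n^2$ blocks of each length. Summing over all families and using spreadness gives
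$$\mathbb E\,Z^{|H\cap\rho H|-G}\le\exp\Big(Z\ell+n^2\sum_{j\ge2}Z^{j-\sigma}(\ell/n)^j\Big)\le\exp\big(O(\ell^{14}n/d^2)\big).$$
Together with the deterministic bound on $G$, this proves (8).

*Step 2: the second moment.* For $j=0,1$, let $\phi_j:[n]\to V_j$ be a uniform bijection that preserves the $j$-th coordinate of the type. Let $p_j(e)$ be the probability that $\phi_j(e)$ is an edge. Set
$$Y=\mathbb E_{H,\phi_0,\phi_1}\prod_{j=0,1}\prod_{e\in H}\frac{A_j(\phi_je)}{p_j(e)}.$$
Then $\mathbb EY=1$. If $Y>0$, some permutation with profile $\gamma$ has overlap at least $M$.

Let $\Gamma_j$ be the group of permutations of $[n]$ that preserve the $j$-th coordinate. Take independent uniform $\rho_j\in\Gamma_j$ and an independent copy $H'$ of $H$. Then $\mathbb EY^2=\mathbb E\,\Xi$, where
$$\Xi=\mathbb E_{H'}\prod_{e\in H'}\omega_e,\qquad \omega_e=\prod_{j:\,e\in\rho_jH}\frac1{p_j(e)}.$$
Put $J=\rho_0H\cap\rho_1H$ and $\rho=\rho_0^{-1}\rho_1$, so that $|J|=|H\cap\rho H|$. On $J$ we have $\omega_e=1/(p^2\kappa(e))$. On at most $2M$ other pairs we have $\omega_e\le C/p$, and elsewhere $\omega_e=1$.

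Spreadness of $H'$ gives
$$\Xi\le\prod_{e\in\rho_0H\cup\rho_1H}(1+\omega_e\ell/n)\le e^{n/\ell^4}(\ell^2\Lambda)^{|J|}.\tag{9}$$
Flatness of $H'$ gives
$$\Xi\le e^{-\varphi n}\sum_{|h|=M}\prod_{e\in h}\frac{\omega_e\kappa(e)}n\le e^{-\varphi n}\ell^M\prod_e\Big(1+\frac{\omega_e\kappa(e)}{n\ell}\Big)\le e^{-\varphi n+o(n)}\ell^M(\Lambda/\ell)^{|J|}.\tag{10}$$
We split according to the number $s$ of fixed points of $\rho$.

If $s\le n/2$, use (9), and use (8) with $Z=\ell^2\Lambda$. Since $Z^{\bar c-\zeta/2}\le z$, this part contributes at most $e^{2n/\ell^4}\,\mathbb Ez^{\operatorname{cyc}(\rho)}$, where $\operatorname{cyc}$ counts all cycles. Condition on $\rho_0$, and reveal the values of $\rho_1$ one at a time. At each step at most one available value closes a cycle of $\rho$. Hence
$$\mathbb Ez^{\operatorname{cyc}(\rho)}\le\prod_{j\le n}(1+z/j)^{|\mathcal T_1|}=e^{O(n/\ell^4)}.$$

If $s=n-t>n/2$, use (10), and use (8) with $Z=\Lambda/\ell$. Each value of $\rho$ has probability at most $|\Gamma_0\cap\Gamma_1|/(|\Gamma_0||\Gamma_1|)=1/N_\gamma$. The sum of $z^k$ over permutations moving $t$ points is at most
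$$\binom nt z(z+1)\cdots(z+t-1)\le n^te^{z(1+\ell)}.$$
So this part contributes at most
$$\frac{e^{-\varphi n+o(n)}\Lambda^M}{N_\gamma}\sum_{t<n/2}\big(nZ^{-\bar c-\zeta/2}\big)^t.$$
Since $nZ^{-\bar c-\zeta/2}\le1$, equations (5) and (7) bound this by one.

Thus $\mathbb P(Y>0)\ge1/\mathbb EY^2\ge e^{-n/\ell^3}$.

*Step 3: concentration.* Let $X$ be the maximal overlap among permutations with profile $\gamma$. Changing one edge changes $X$ by at most one, and $X\ge M$ is certified by $2M$ edges. Under these conditions, Talagrand's inequality (Alon and Spencer, 2016, Theorem 7.7.1) states that
$$\mathbb P\big(X\le M-t\sqrt{2M}\big)\,\mathbb P(X\ge M)\le e^{-t^2/4}.$$
Take $t^2=8n/\ell^3$. ∎

The failure probability allows a union bound over $\Pi_n$. To prove statement (b) with a given free energy, it now suffices to do the following. For every sequence $\gamma\in\Pi_n$ and every $M=c_nn+O(n/L)$, construct a template whose flatness is within the allowed error of that free energy. We then choose the largest $M$ allowed by (7). By compactness, we may assume that $\gamma$ converges.

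### A.4 Proof for the Explicit Formulas

In each case we bound $\Phi_n$ from above, which gives (a), and construct a template, which gives (b). The constants in the error terms of this section do not depend on $\theta$.

*Proof of Lemma 1(i).* The function $\Psi$ is continuous. Indeed, a kernel that sends $\gamma$ to a nearby $\gamma'$ while moving little mass can be applied to both coordinates of $\xi$.

*Upper bound.* Put $\delta=c_n-1+\delta_n$. The degrees $D_v$ of a graph in $\mathcal B_n$ satisfy $\sum_v|D_v-2|=O(\delta n)$. There are therefore $e^{O(\delta\log(1/\delta))n}$ degree sequences. Fix one, with $M$ edges. Let $\gamma'=\gamma+O(\delta)$ be the type distribution of its half-edges.

List the half-edges in some order and read them in consecutive pairs. Each graph arises from $2^MM!\prod_vD_v!$ lists, and each word of types arises from $\prod_t(2M\gamma'(t))!$ lists. At most $e^{M\operatorname{Ent}(\xi)}$ words have pair frequencies $\xi$. Symmetrizing $\xi$ puts it in $\Pi(\gamma',\gamma')$, preserves $\langle\xi,\log\kappa\rangle$, and does not decrease its entropy. By Stirling's formula, the graphs with these degrees have total weight at most
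$$\frac1{\prod_vD_v!}\Big(\frac{2M}{en}\Big)^Me^{M\Psi(\gamma')+o(n)}\le\exp\big(n(\Psi(\gamma')-1+O(\delta)+o(1))\big).$$
Hence $\Phi_n\le\Psi-1+\omega(\theta)+o(1)$.

*Template.* Fix $\tau>0$. Choose a strictly positive symmetric $\xi$, with marginal $\gamma'$ within $\tau$ of $\gamma$, such that $\langle\xi,\log\kappa\rangle-I(\xi)\ge\Psi(\gamma)-\tau$.

Apply the ergodic theorem to the Markov chain with pair law $\xi$. It yields $\exp(n(\operatorname{Ent}\xi-\operatorname{Ent}\gamma')-o(n))$ words of length $n$ whose consecutive pairs have frequencies $\xi+o(1)$. By pigeonholing, we may assume that they have the same letter counts. Temporarily give $[n]$ these type counts. Choose one of the words uniformly, choose a uniform ordering of the nodes that realizes it, and close the ordering into a cycle.

This cycle is $O_\xi(1)$-spread by rule 3. Each outcome has probability at most $n^{-n}e^{n(1+I(\xi))+o(n)}$ and weight $n^{-n}e^{n\langle\xi,\log\kappa\rangle+o(n)}$. Restoring the profile $\gamma$ changes $O(\tau n)$ types, and hence $O(\tau n)$ edge weights. The cycle is therefore $(\Psi(\gamma)-1-O(\tau))$-flat.

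Add $m=M-n$ chords as in Lemma 3. Here $mL/n=2\log d+O(1)$. The chords are $O(n/m)$-spread, and $n/m=o(\ell)$. By Lemma 2, flatness drops by $O(\frac mn\log\frac nm)\le\omega(\theta)+o(1)$. The strictness satisfies $\zeta L\ge\eta_0\log d\ge30c\log\ell$ if $C_0$ is large enough. So Lemma 7 applies.

These templates lie in $\mathcal B_n$, so summing their flatness inequality also bounds $\Phi_n$ from below. For $\theta=0$ we get $\Phi_n=\Psi-1+o(1)$, which proves Theorem 1(b) in that case. ∎

*Proof of Lemma 1(ii).* The upper bound follows from $\sum_{|h|=M}w(h)\le(nQ/2)^M/M!$ with $M=(c+o(1))n$.

For the template, put $\delta=e^{-c/300}$. Draw $M_0=M-\lfloor\delta n\rfloor$ independent pairs with probabilities proportional to $\kappa$. Condition on their being distinct, which has probability bounded below. The graph has a bounded spread constant, and it is $\big(c\log\frac{eQ}{2c}-O(\delta\log c)\big)$-flat. For large $c$, it has the following properties whp.

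- All degrees are at most $\ell$, and at most $2e^{-c/260}n$ nodes have degree below $1.2c$. This follows from Chernoff's bound and bounded differences, since each expected degree is at least $1.3c$.
- Every set of $s\le n/1000$ nodes spans at most $cs/20$ edges. The union bound is $\sum_s\big[(en/s)(82s/n)^{c/20}\big]^s=o(1)$.
- Every set of $un$ nodes spans at most $M_0\big(u-\frac{u(1-u)}3\big)+\sqrt{M_0n}$ edges. Indeed, a pair falls inside it with probability at most $\frac{3u^2}{2+u^2}\le u-\frac{u(1-u)}3$, and Hoeffding's bound $e^{-2n}$ beats the number of sets.

Add a star forest with exactly $\lfloor\delta n\rfloor$ edges. Put $\lceil1.2c\rceil$ edges at each low-degree node, and use isolated edges for the rest. Choose the leaves sequentially and uniformly among unused nodes that are neither centers nor neighbors of their center. The forest is $O(c)$-spread, so Lemma 2 costs at most $Ce^{-c/400}$.

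Sets of at most $n/1000$ nodes now have $e(S)\le0.1c|S|$ and $i(S)\ge1.1c|S|$. The third property handles the sets for which neither $S$ nor its complement is this small. For large $c$ the graph is therefore $1$-strict, and Lemma 7 applies. ∎

### A.5 Proof for Irrational Exponents

We must turn the nearly balanced graphs of $\mathcal B_n$ into strict ones, with almost no loss of weight. The following lemma explains why rational approximation enters.

**Lemma 8 (Repair).** *Let $z>0$ be a multiple of $1/q$, and take any graph.*

*(i) Deleting at most $q\max_S(e(S)-z|S|)$ edges achieves $e(S)\le z|S|$ for all $S$.*

*(ii) There are integers $k_v\ge0$, with sum at most $q\max_T(z|T|-i(T))$, such that $i(T)+\sum_{v\in T}k_v\ge z|T|$ for all $T$. This last property survives capping each $k_v$ at $\lceil z\rceil$.*

*Proof.* The functions $e(S)-z|S|$ and $z|T|-i(T)-\sum_Tk_v$ are supermodular, so each has a smallest maximizer. While the maximum is positive, delete an edge inside that set, or increase $k_v$ at one of its nodes. All values lie in $q^{-1}\mathbb Z$, so the maximum drops by at least $1/q$. For capping, apply the inequality to $T$ with its capped nodes removed. ∎

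*Proof of Theorem 1(b) for irrational $\theta$.* Now $c>1$ is irrational. Take consecutive continued-fraction convergents $c'<c<c''$, with denominators $q'$ and $q''$. Let $q=\max(q',q'')$, which is fixed and large. Then
$$q'(c-c')\le1/q,\qquad q''(c''-c)\le1/q.\tag{11}$$
Unmarked implied constants below do not depend on $q$.

*Step 1: make the law spread.* Draw $H\in\mathcal B_n$ with probability proportional to $w(H)$. Let $F_0$ be a maximal edge set with $\mathbb P(F_0\subseteq H)\ge(\sqrt\ell/n)^{|F_0|}$. By Lemma 4 this probability is at most $e^{Cn}(C/n)^{|F_0|}$, so $|F_0|=o(n)$.

Let $H^0$ be $H\setminus F_0$ conditioned on $F_0\subseteq H$. It is $\sqrt\ell$-spread by maximality. It is $\Phi_n(\gamma)$-flat because $w(F_0)\le\mathbb P(F_0\subseteq H)$. Moreover,
$$|H^0|=cn+o(n),\qquad e_{H^0}(S)\le c|S|+o(n)\quad\text{for all }S.$$

*Step 2: free some nodes while preserving balance.* Put $z=\lceil cq^3\rceil/q^3$. By Lemma 8(i), delete $o(n)$ edges to get $e(S)\le z|S|$ for all $S$. By Hall's theorem, we can then split a unit mass on each edge between its two half-edges, in multiples of $q^{-3}$, so that each node receives at most $z$. The total unused capacity is $O(n/q^3)$. Each node has at most $zq^3$ half-edges of positive mass.

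Put each node in a set $V''$ independently with probability $q^{-1/2}$, and let $V'$ be its complement. With probability bounded below, $N:=|V''|=(1+o(1))n/\sqrt q$ and $O(n/\sqrt q)$ edges meet $V''$. Delete those edges. This leaves loose half-edges in $V'$, which we treat according to their mass.

- Discard those of mass $0$.
- Join those of mass $1$ to independent uniform nodes of $V'$, giving the new ends mass $0$.
- For $0<y<1$, pair those of mass $y$ uniformly with those of mass $1-y$. Discard any surplus, and discard classes with fewer than $n/q^6$ members.

The surplus is $o(n)$ whp. To see this, let $D_y(v)$ count the half-edges of mass $y$ at $v$. The difference between the two class sizes is $\sum_{v\in V''}(D_{1-y}(v)-D_y(v))$. This is a sum of independent bounded terms with total mean zero.

Also discard loops and repeated edges, whose expected number is $O_q(1)$. The new edges are $q^{O(1)}$-spread by rules 1 and 2. In the resulting graph on $V'$, each node still receives at most $z$, and the unused capacity is still $O(n/q^3)$. Hence
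$$e(S)\le z|S|,\qquad i(S)\ge z|S|-O(n/q^3)\qquad\text{for all }S\subseteq V'.$$

*Step 3: create slack on both sides.* Apply Lemma 8(ii) at level $c''$. Then apply Lemma 8(i) at level $c'$, increasing $k_v$ by one at both ends of each deleted edge. Finally cap the $k_v$ at $\lceil c''\rceil$. By (11), we delete $O(n/q)$ edges, and $k:=\sum_vk_v=O(n/q)$. We obtain a graph $H^1$ on $V'$ with $c|V'|+O(n/q)$ edges such that
$$e_{H^1}(S)\le c'|S|,\qquad i_{H^1}(S)+\sum_{v\in S}k_v\ge c''|S|\qquad\text{for all }S\subseteq V'.\tag{12}$$

*Step 4: attach a ring.* On a uniform cycle through $V''$, build a ring with $M-|H^1|-k$ edges. Its density is $c+O(q^{-1/2})$. By Lemma 3, with probability bounded below it is simple and $\zeta_0$-strict, where $\zeta_0=\eta_0(c-1)/2$. Its degrees are bounded in terms of $c$.

Put $t=\lceil4/\zeta_0\rceil$. The ring is $O(\sqrt q)$-spread, so it has $O_q(1)$ expected cycles of length at most $2t+1$. Whp we can therefore choose greedily a set $V^*\subseteq V''$ of $\Omega(N)$ nodes, at pairwise distances exceeding $2t$, whose radius-$t$ balls are trees. For large $q$ we have $|V^*|\ge k$. Join each $v\in V'$ to $k_v$ random nodes of $V^*$, using each node of $V^*$ at most once. The final graph has exactly $M=\bar cn$ edges.

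*Step 5: check strictness.* Take $q$ so large that the density of the ring is within $\zeta_0/4$ of $\bar c$.

Suppose first that $|S\cap V''|\le N/2$. Let $K$ range over the components of the ring restricted to $S\cap V''$. By (12),
$$\bar c|S|-e(S)\ge(\bar c-c')|S\cap V'|+\sum_K\big(\bar c|K|-e(K)-|K\cap V^*|\big).$$
Every $K$ has $\bar c|K|-e(K)\ge\frac34\zeta_0|K|$. If $|K|\ge t$, the disjoint balls give $|K\cap V^*|\le|K|/t\le\zeta_0|K|/4$. If $|K|<t$ and $K$ meets $V^*$, then $K$ is a tree containing one node of $V^*$, and its term equals $(\bar c-1)|K|$.

Suppose instead that $|S\cap V''|>N/2$, and let $T$ be the complement of $S$. By (12),
$$\bar c|S|-e(S)=i(T)-\bar c|T|\ge(c''-\bar c)|T\cap V'|+\tfrac34\zeta_0|T\cap V''|.$$
Since $\bar c\to c$, the graph is $\zeta$-strict for a fixed $\zeta>0$.

*Step 6: check the law.* Stop the construction if any step fails. Given $H^0$, it succeeds with probability bounded below. It deletes and adds $O(n/\sqrt q)$ edges, and the added edges are $q^{O(1)}$-spread given $H^0$. After conditioning on success, rule 1 and Lemma 2 show that the result is $\ell$-spread and $(\Phi_n(\gamma)-O(q^{-1/2}\log q))$-flat. Take $q$ large and apply Lemma 7. ∎

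### A.6 Proof for the Error Bounds and the Phase Transition

*Proof of Theorem 2.* By Lemma 1(i), every optimal profile maximizes $\Psi-I$ over $\Pi$ up to $2\omega(\theta)+o(1)$. By continuity and compactness, it suffices to show that $\mu_0\otimes\mu_1$ is the unique maximizer.

Let $((a,b),(a',b'))\sim\xi\in\Pi(\gamma,\gamma)$. Let $\xi_0$ and $\xi_1$ be the laws of $(a,a')$ and $(b,b')$. Then
$$I(\xi)+I(\gamma)=\operatorname{Ent}\mu_0+\operatorname{Ent}\mu_1-\operatorname{Ent}(a',b'\mid a,b)\ge I(\xi_0)+I(\xi_1).$$
Equality holds exactly when the transition kernel of $\xi$ is the product of those of $\xi_0$ and $\xi_1$, on the support of $\gamma$. It follows that
$$\Psi(\gamma)-I(\gamma)\le\sum_{j=0,1}\ \max_{\xi_j\in\Pi(\mu_j,\mu_j)}\big(\langle\xi_j,\log W_j\rangle-I(\xi_j)\big).$$

Each maximum on the right has a unique maximizer $\xi_j^*$, by strict concavity. That maximizer is strictly positive, because entropy has infinite slope at zero. The bound is attained by $\gamma=\mu_0\otimes\mu_1$ and $\xi=\xi_0^*\otimes\xi_1^*$.

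Conversely, equality forces $\gamma$ to be stationary for the product of two strictly positive transition matrices. The only stationary law of that chain is $\mu_0\otimes\mu_1$. ∎

*Proof of Theorem 3.* Let $P$ be optimal. By integrality of transportation polytopes, $\gamma(P)$ is a convex combination of profiles in $\Pi_n$ that are entrywise within $1/n$ of it. Choose one of them, $\gamma$, with $\operatorname{cost}(\gamma)\le\operatorname{cost}(\gamma(P))$.

No permutation with the same cost as $\gamma$ can have larger overlap than $P$, whatever the value of $\alpha$. Theorem 1 and Lemma 4 therefore give
$$F_n(\gamma')\le F_n(\gamma)+o(1)\quad\text{for all }\gamma'\in\Pi_n\text{ with }\operatorname{cost}(\gamma')=\operatorname{cost}(\gamma).\tag{13}$$

Let $a,a'$ have equal features and different labels. Let $(a,b)$ and $(a',b')$ be the heaviest cells of $\gamma$ in their rows. Both have mass at least $\tau=\min\mu_0/|\mathcal T_1|$.

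Suppose that $\operatorname{err}(P)<t/2$, for a fixed $t<\tau/2$. Then the labels agree in both heavy cells. Hence they disagree in $(a,b')$ and $(a',b)$, and these two cells have mass at most $t$. Move mass $\lfloor tn\rfloor/n$ from $(a,b)$ to $(a,b')$, and from $(a',b')$ to $(a',b)$. The new profile $\gamma'$ has the same margins and the same cost, and
$$I(\gamma')\le I(\gamma)-2t\log(1/t)+Ct.$$

Realize this change by retyping a uniformly chosen set of nodes in each heavy cell, and let $U$ be the union of the two sets. Every $h\in\mathcal B_n$ has $\mathbb E\,i_h(U)\le2|h|t/\tau$. By Jensen's inequality, its expected new weight is at least $e^{-Ctn}w(h)$. Thus $\Phi_n(\gamma')\ge\Phi_n(\gamma)-Ct$.

For a small enough constant $t$, this contradicts (13). Take $\varepsilon_0=t/2$. ∎

*Proof of Theorem 5.* We have $\max\kappa/\min\kappa\le(11/9)^2<3/2$, so Lemma 1(ii) applies. The profiles are $\gamma(a,b)=(1+\varrho ab)/4$. Up to an additive constant, the explicit objective is $g(\varrho^2)$, where
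$$g(y)=c\log(1+\lambda y)-\sum_{j\ge1}\frac{y^j}{2j(2j-1)}.$$
Since $g''\le-1/6$, there is a unique maximizer $y_*\in[0,1)$, and $g(y_*)-g(y)\ge(y-y_*)^2/12$. Every optimal coupling therefore has $(\varrho^2-y_*)^2=O(e^{-c/400})$.

Finally, $y_*=0$ exactly when $g'(0)=c\lambda-\frac12\le0$, that is, when $\theta\le\frac12-\lambda$. Otherwise $g'(y_*)=0$ is the stated equation. ∎

### A.7 Proof for the Low-Rank Path

*Proof of Theorem 4.* Write $A_j=\bar A_j+N_j$, where $\bar A_j$ is the block-constant matrix with entries $pW_j$, including on the diagonal. It has bounded rank and nuclear norm $O(d)$.

For independent edges with probabilities $O(d/n)$ and $d\ge\log n$, Lei and Rinaldo (2015, Theorem 5.2) give $\|A_j-\mathbb EA_j\|=O(\sqrt d)$ whp. Hence $\|N_j\|=O(\sqrt d)$. Every coupling has $\|P\|\le1$. So, uniformly in $P$,
$$2\operatorname{Ov}(P)=d^2Q(\gamma(P))+O(d^{3/2})+\operatorname{tr}(A_0PN_1P^{\mathsf T}).$$

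If $P$ has rank at most $r$, the last term is at most $O(d^{3/2})+r\|N_0\|\|N_1\|$ in absolute value. This is $o(d^2)$ when $r=o(d)$.

In general, the last term is a convex combination of the values $\operatorname{tr}(A_0\pi N_1\pi'^{\mathsf T})$ over pairs of permutations. Condition on $\mathcal G_0$, which has $O(nd)$ edges whp. Up to a diagonal contribution of $O(d)$, each value is a sum of independent centered variables bounded by two, with total variance $O(d^2)$. Bernstein's inequality and a union bound over the $(n!)^2$ pairs bound all these values by $O(d\sqrt{n\log n}+n\log n)$. This is $o(d^2)$ when $d^2/(n\log n)\to\infty$.

Finally, every $\gamma\in\Pi$ is the profile of the block-constant coupling with entries $\gamma(a,b)/(n\mu_0(a)\mu_1(b))$. Its nonnegative rank is at most $\min_j|\mathcal T_j|$. Comparing a minimizer of (1) with these couplings proves the theorem. ∎

## B Limitations and Future Directions

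- **Remaining exponents.** For rational $\theta\in(0,1/2)$ we prove Theorem 1(a), Lemma 1 and Theorems 2 and 5, but not Theorem 1(b) or Theorem 3. Bounded degrees and the window around $\sqrt n$ are not treated. For $\theta>0$, we do not prove that the sequence $\Phi_n$ converges.
- **Other models.** We assume equal graph sizes, finitely many types and positive connection rates. Continuous features and shortest-path costs would need further arguments.
- **Solvers and learners.** The results are asymptotic and concern global minimizers. A local solver may regularize implicitly. A learner may also recover from a bad path by relabeling many nodes, as (2) allows.
- **Choice of rank.** Rank $o(d)$ suffices for population alignment, while full rank can fail. We have not located the rank at which the failure begins.
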